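# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR QUASI-MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Dong studied a Mann type self-adaptive Tseng's extragradient method in a real Hilbert space, for a quasi-monotone, Lipschitz continuous operator that is sequentially weakly continuous on the feasible set. Assuming that the dual problem is solvable and that no weak cluster point of the iterates is a zero of the operator, they proved strong convergence to the minimum-norm dual solution. We give a short, self-contained proof, based on one recursive inequality. It needs no case analysis, no preliminary bound on the iterates, and no auxiliary lemma on real sequences. It also shows that only feasible zeros of smaller norm than the minimum-norm dual solution have to be excluded as cluster points, and this weaker requirement is necessary as well as sufficient.

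**Keywords.** Minimum-norm solution; Quasi-monotone mapping; Strong convergence; Tseng's extragradient method; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and $A:\mathscr H\to\mathscr H$ is an operator. The *variational inequality problem* (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,u-x^*\rangle\ge0,\quad\forall u\in C, \tag{1.1}$$

and the *dual variational inequality problem* (DVIP) asks for $x^*\in C$ with

$$\langle Au,u-x^*\rangle\ge0,\quad\forall u\in C. \tag{1.2}$$

Their solution sets are written $S$ and $S_D$. For continuous $A$ one has $S_D\subseteq S$, and the inclusion may be strict when $A$ is only quasi-monotone.

The extragradient method of Korpelevich [4] treats monotone Lipschitz problems with two projections per iteration. Tseng [8] replaced the second projection by an explicit correction:

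$$\begin{cases}y^k=P_C(x^k-\lambda Ax^k),\\ x^{k+1}=y^k-\lambda(Ay^k-Ax^k).\end{cases}$$

Liu and Yang [6] analyzed this scheme for quasi-monotone operators, with self-adaptive stepsizes. Their key lemma states that each weak cluster point is a dual solution or a zero of $A$. Li and Dong [5] added an inertial step and a Mann type step. They proved [5, Theorem 3.1] that the resulting iterates converge strongly to the minimum-norm point $p$ of $S_D$, under the conditions recalled in Section 3, provided that no weak cluster point is a zero of $A$.

The proof in [5] has two substantial parts. The first establishes the alternative of Liu and Yang by two nested case distinctions and a normalized perturbation that varies along the sequence. The same argument appears in the recent papers [7, 9, 12]. The second part bounds the iterates, derives two different recursive inequalities, and combines them through a lemma of He and Yang [3].

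In this paper, we shorten both parts. For the first, we move the test point in the fixed direction $Ax$, where $x$ is the cluster point, and all the cases disappear. For the second, we keep a negative multiple of $\|x^{k+1}\|^2$ in the basic estimate. Together with the residual, it forms a single quantity $D_k$, and convergence reduces to the inequality $\liminf_k D_k\ge\|p\|^2$. Along a subsequence violating this inequality, the iterates are automatically bounded and the residuals automatically vanish. This produces a dual solution of smaller norm than $p$, which is absurd.

Several ingredients are known. The stepsize argument and the one-step estimate in Lemma 3.1 are those of [6, 8]. Perturbing a test point to obtain the strict inequality that quasi-monotonicity requires is an old idea; see [2, 6]. The device of dividing the residual by the regularization parameter and placing it in the error term has been used for split fixed point problems; see, e.g., [11]. Comparing norms through weak lower semicontinuity is standard in Tikhonov regularization, and the Mann type step is a regularization of this kind (cf. [1]). Our last three lines are the usual proof of a special case of Xu's lemma [10]. The contribution here is the proof of Lemma 3.2 and the use of $D_k$, which together give the shorter proof and the sharper statement.

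Section 2 fixes notation and lists the textbook facts that we use. Section 3 contains the algorithm and the complete proof. Section 4 illustrates the hypothesis on zeros, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The set of weak limits of subsequences of $\{x^k\}$ is $\omega_w(x^k)$.

**Definition 2.1.** The operator $A$ is

(a) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in\mathscr H$;

(b) *quasi-monotone* if, for all $x,y\in\mathscr H$, $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(c) *sequentially weakly continuous on $C$* if $Ay^j\rightharpoonup Ax$ whenever $\{y^j\}\subset C$ and $y^j\rightharpoonup x$.

The metric projection $P_C$ satisfies

$$\langle x-P_Cx,u-P_Cx\rangle\le0,\quad\forall x\in\mathscr H,\ u\in C, \tag{2.1}$$

and for $g,h\in\mathscr H$ and $\alpha\in[0,1]$,

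$$\|(1-\alpha)g+\alpha h\|^2=(1-\alpha)\|g\|^2+\alpha\|h\|^2-\alpha(1-\alpha)\|g-h\|^2. \tag{2.2}$$

Weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. By (1.2), $S_D$ is closed and convex. Hence, if it is nonempty, it has a unique point of minimum norm.

## 3. Main Results

We work under the following assumptions.

**Condition 3.1.** The set $S_D$ is nonempty.

**Condition 3.2.** $A$ is $L$-Lipschitz continuous on $\mathscr H$ and sequentially weakly continuous on $C$.

**Condition 3.3.** $A$ is quasi-monotone on $\mathscr H$.

**Condition 3.4.** The parameters $\alpha_k\in(0,1)$, $\beta_k\in(0,1-\alpha_k]$ and $\varepsilon_k>0$ satisfy

$$\sum_{k=1}^\infty\alpha_k=\infty,\qquad \alpha_k\to0,\qquad \frac{\varepsilon_k}{\alpha_k}\to0,\qquad \frac{\alpha_k}{\beta_k}\to0.$$

The first three conditions are those of [5]. The fourth is weaker than its counterpart there, which requires $\beta_k\in(a,b)\subset(0,1-\alpha_k)$ for fixed $a,b>0$.

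### 3.1. Algorithm

**Algorithm 1** (Li and Dong [5])

**Step 0.** Fix $\theta>0$, $\lambda_1>0$, $\mu\in(0,1)$, a summable sequence $\{\xi_k\}\subset[0,\infty)$, and $x^0,x^1\in\mathscr H$. Put $k=1$.

**Step 1.** Put $w^k=x^k+\theta_k(x^k-x^{k-1})$, where

$$\theta_k=\begin{cases}\min\left\{\dfrac{\varepsilon_k}{\|x^k-x^{k-1}\|},\theta\right\},&\text{if }x^k\ne x^{k-1},\\ \theta,&\text{otherwise.}\end{cases}$$

**Step 2.** Put $y^k=P_C(w^k-\lambda_kAw^k)$.

**Step 3.** Put

$$z^k=y^k-\lambda_k(Ay^k-Aw^k),\qquad x^{k+1}=(1-\alpha_k-\beta_k)w^k+\beta_kz^k,$$

$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu\|w^k-y^k\|}{\|Aw^k-Ay^k\|},\lambda_k+\xi_k\right\},&\text{if }Aw^k\ne Ay^k,\\ \lambda_k+\xi_k,&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

**Remark 3.1.** The convergence theorem concerns infinite sequences, so we have left out the stopping test of [5]. Every nonterminating run of the algorithm in [5] is a run of Algorithm 1. The only property of Step 1 that we use is $\|w^k-x^k\|\le\varepsilon_k$.

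### 3.2. Convergence analysis

In this subsection, Conditions 3.1–3.4 hold and all sequences come from Algorithm 1. We fix $\nu\in(\mu,1)$ and let $p$ be the minimum-norm point of $S_D$. The first lemma collects the standard facts about Tseng's step.

**Lemma 3.1.** *We have $\inf_k\lambda_k>0$, and there is $K$ such that, for all $k\ge K$,*

$$\|z^k-y^k\|\le\nu\|w^k-y^k\|, \tag{3.1}$$

$$\langle w^k-z^k,u-y^k\rangle\le\lambda_k\langle Ay^k,u-y^k\rangle,\quad\forall u\in C, \tag{3.2}$$

$$\|z^k-p\|^2\le\|w^k-p\|^2-(1-\nu^2)\|w^k-y^k\|^2. \tag{3.3}$$

*Proof.* Since $\lambda_{k+1}\ge\min\{\lambda_k,\mu/L\}$, we have $\lambda_k\ge\min\{\lambda_1,\mu/L\}$ for all $k$. The sequence $\lambda_k+\sum_{i\ge k}\xi_i$ is nonincreasing, so $\{\lambda_k\}$ has a positive limit and $\lambda_k/\lambda_{k+1}\to1$. Now (3.1) follows for large $k$ from

$$\|z^k-y^k\|=\lambda_k\|Aw^k-Ay^k\|\le\mu\frac{\lambda_k}{\lambda_{k+1}}\|w^k-y^k\|.$$

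Since $w^k-z^k=(w^k-\lambda_kAw^k-y^k)+\lambda_kAy^k$, inequality (3.2) follows from (2.1). Finally,

$$\|z^k-p\|^2-\|w^k-p\|^2=\|z^k-y^k\|^2-\|w^k-y^k\|^2+2\langle w^k-z^k,p-y^k\rangle.$$

The last term is nonpositive by (3.2), because $p\in S_D$ and $y^k\in C$. Thus (3.1) gives (3.3). □

Next we give a direct proof of the alternative of Liu and Yang.

**Lemma 3.2.** *If $y^{k_j}\rightharpoonup x$ and $w^{k_j}-y^{k_j}\to0$ along a subsequence, then $x\in C$, and $x\in S_D$ or $Ax=0$.*

*Proof.* The set $C$ is weakly closed, so $x\in C$. Suppose that $Ax\ne0$. Fix $u\in C$ and $t>0$, and put $u_t=u+tAx$. By (3.1), $w^{k_j}-z^{k_j}\to0$. Since $\{y^{k_j}\}$ is bounded and $\inf_k\lambda_k>0$, (3.2) gives

$$\liminf_{j\to\infty}\langle Ay^{k_j},u-y^{k_j}\rangle\ge0. \tag{3.4}$$

As $Ay^{k_j}\rightharpoonup Ax$, it follows that

$$\liminf_{j\to\infty}\langle Ay^{k_j},u_t-y^{k_j}\rangle\ge t\|Ax\|^2>0.$$

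By quasi-monotonicity, $\langle Au_t,u_t-y^{k_j}\rangle\ge0$ for large $j$. Letting $j\to\infty$ and then $t\downarrow0$, we obtain $\langle Au,u-x\rangle\ge0$. Hence $x\in S_D$. □

**Theorem 3.1.** *Under Conditions 3.1–3.4, the sequence $\{x^k\}$ of Algorithm 1 converges strongly to the minimum-norm point $p$ of $S_D$ if and only if*

$$\omega_w(x^k)\cap\{x\in C: Ax=0,\ \|x\|<\|p\|\}=\emptyset. \tag{3.5}$$

*In particular, $x^k\to p$ whenever $\omega_w(x^k)\cap\{x:Ax=0\}=\emptyset$, which is [5, Theorem 3.1].*

*Proof.* If $x^k\to p$, then $\omega_w(x^k)=\{p\}$ and (3.5) holds. Conversely, assume (3.5). Put

$$s_k=\|x^k-p\|^2,\qquad v^k=\frac{x^{k+1}}{1-\alpha_k},\qquad D_k=\|x^{k+1}\|^2+(1-\nu^2)\frac{\beta_k}{\alpha_k}\|w^k-y^k\|^2.$$

By Step 3, $v^k$ is a convex combination of $w^k$ and $z^k$, with weight $\beta_k/(1-\alpha_k)$ on $z^k$.

**Claim 1.** For all $k\ge K$,

$$s_{k+1}\le\Big(1-\frac{\alpha_k}{2}\Big)s_k+\alpha_k\Big(\|p\|^2-D_k+\frac{3\varepsilon_k^2}{\alpha_k^2}\Big).$$

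Convexity of $\|\cdot\|^2$ and (3.3) give

$$(1-\alpha_k)\|v^k-p\|^2\le(1-\alpha_k)\|w^k-p\|^2-(1-\nu^2)\beta_k\|w^k-y^k\|^2.$$

We apply (2.2) with $g=v^k-p$ and $h=-p$, and note that $(1-\alpha_k)\|v^k\|^2\ge\|x^{k+1}\|^2$. This yields

$$\begin{aligned}s_{k+1}&=(1-\alpha_k)\|v^k-p\|^2+\alpha_k\|p\|^2-\alpha_k(1-\alpha_k)\|v^k\|^2\\&\le(1-\alpha_k)\|w^k-p\|^2+\alpha_k\big(\|p\|^2-D_k\big).\end{aligned}$$

Since $\|w^k-p\|\le\sqrt{s_k}+\varepsilon_k$ and $2\varepsilon_k\sqrt{s_k}\le\alpha_ks_k/2+2\varepsilon_k^2/\alpha_k$, we have

$$(1-\alpha_k)\|w^k-p\|^2\le\Big(1-\frac{\alpha_k}{2}\Big)s_k+\frac{3\varepsilon_k^2}{\alpha_k},$$

and the claim follows.

**Claim 2.** $\liminf_{k\to\infty}D_k\ge\|p\|^2$.

Otherwise, $D_{k_j}\le\rho<\|p\|^2$ for some $\rho$ and some subsequence. Then $\|x^{k_j+1}\|^2\le\rho$, and $w^{k_j}-y^{k_j}\to0$ because $\beta_k/\alpha_k\to\infty$. After passing to a further subsequence, $x^{k_j+1}\rightharpoonup x$ with $\|x\|<\|p\|$. As $\alpha_k\to0$, also $v^{k_j}\rightharpoonup x$. Convexity and (3.1) give $\|v^k-y^k\|\le\|w^k-y^k\|$ for $k\ge K$, so $y^{k_j}\rightharpoonup x$. By Lemma 3.2, either $x\in S_D$, contrary to the minimality of $\|p\|$, or $x\in C$ and $Ax=0$, contrary to (3.5).

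To finish, let $\delta>0$. By Claim 2 and $\varepsilon_k/\alpha_k\to0$, the last bracket in Claim 1 is at most $\delta/2$ for large $k$. For these $k$,

$$s_{k+1}-\delta\le\Big(1-\frac{\alpha_k}{2}\Big)(s_k-\delta).$$

Since $\sum_k\alpha_k=\infty$, the product of the factors $1-\alpha_k/2$ tends to zero, and so $\limsup_ks_k\le\delta$. As $\delta$ is arbitrary, $x^k\to p$. □

**Remark 3.2.** The papers [7, 9, 12] replace weak continuity by the weaker assumption that $\|Ax\|\le\liminf_j\|Ay^j\|$ whenever $y^j\rightharpoonup x$. Lemma 3.2, and hence Theorem 3.1, remain true if this is assumed for sequences in $C$. Indeed, for $t\in(0,1]$ use $u_j=u+tAy^{k_j}$ in place of $u_t$. By (3.4),

$$\liminf_{j\to\infty}\langle Ay^{k_j},u_j-y^{k_j}\rangle\ge t\|Ax\|^2>0,$$

so $\langle Au_j,u_j-y^{k_j}\rangle\ge0$ for large $j$. Since $A$ is Lipschitz continuous and $\{y^{k_j}\}$ is bounded, this expression differs from $\langle Au,u-y^{k_j}\rangle$ by at most $Mt$, with $M$ independent of $j$ and $t$. Again let $j\to\infty$ and then $t\downarrow0$.

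## 4. Examples

The iteration is unchanged, so we refer to [5] for numerical tests. The following examples compare (3.5) with the hypothesis of [5]. In both, the parameters satisfy Condition 3.4, $\mathscr H=C=\mathbb R$, and

$$Ax=(x-c)\min\{|x-d|,1\},\qquad c\ne d.$$

This operator is Lipschitz continuous. It is quasi-monotone, because it is nonpositive to the left of $c$ and nonnegative to the right of $c$. Its zeros are $c$ and $d$, and $S_D=\{c\}$.

**Example 4.1.** Let $|d|\ge|c|$. Then no zero has smaller norm than $p=c$, so Theorem 3.1 gives $x^k\to c$ from all starting points. Since the limit is a zero of $A$, the hypothesis of [5, Theorem 3.1] fails for every run.

**Example 4.2.** Let $c=1$, $d=0$ and $x^0=x^1=0$. Algorithm 1 gives $x^k=0$ for all $k$, whereas $p=1$. Thus (3.5) does not follow from Conditions 3.1–3.4.

## 5. Conclusion

We reproved the strong convergence theorem of Li and Dong from elementary Hilbert space facts. A perturbation in one fixed direction identifies the relevant weak limits, and one recursive inequality gives convergence. Under Conditions 3.1–3.4, the iterates converge strongly to the minimum-norm dual solution exactly when no feasible zero of smaller norm is a weak cluster point.
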